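\documentclass[12pt,centertags,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ud}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\Pp}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\F}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Fa}{F^{(1)}}
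\newcommand{\Fb}{F^{(2)}}
\newcommand{\Ja}{J^{(1)}}
\newcommand{\Jb}{J^{(2)}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\ul}{\underline\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\begin{document}

\title[Optimal reinsurance in contagion models with general memory]{Optimal reinsurance in contagion models with general memory and Lipschitz premiums: regularity, uniqueness and comparison results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal reinsurance under exponential utility when claims are both self-excited and externally excited. For exponential kernels, \citet{CC} describe the value process by a backward stochastic differential equation (BSDE) and leave open the classical solvability of the Hamilton-Jacobi-Bellman (HJB) equation. We allow any continuous nonnegative kernels, assuming exponential moments for the marks and premiums that are Lipschitz in the state. We construct a solution of the HJB equation on a maximal time interval. There it equals the value function and gives the unique solution of the BSDE in a class defined by a pathwise bound. If the self-exciting kernel is strictly positive for a non-null set of claim sizes, a Harnack inequality shows that the value is infinite, from every state, before this interval begins. The solution is continuously differentiable when the premiums are so in the state and the pointwise optimal contract is unique. For exponential kernels with nonzero self-excitation it is the only nonnegative solution, with no growth or integrability condition. Finally, for time-independent premiums determined by the intensity, with reinsurance priced proportionally to it, we give a necessary and sufficient condition for the value function to be increasing in the self-exciting case, and we show that self-excitation can reduce the demand for reinsurance.
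\end{abstract}

\maketitle

\section{Introduction}

\noindent Maximizing the expected utility of an insurer who can cede part of each claim is a classical problem of risk theory, see e.g. \citet{IP}. With Poisson arrivals and exponential utility it reduces to a static minimization. In catastrophe or cyber insurance, however, claims come in clusters, caused by external events or by earlier claims as in \citet{Hawkes}. The dynamic contagion process of \citet{DZ} contains both mechanisms. A claim then changes the insurer's prospects as well as her wealth, and the optimal contract depends on the value function.

In this model \citet{CLL} treat a mean-variance criterion, and \citet{BCCS} treat exponential utility under partial information. \citet{WSZD} find a closed form under the expected value principle, when there are no external shocks and the excitation does not depend on the claim size. The shape of the best static contract is studied by \citet{BDS}. Our starting point is \citet{CC}. Their main result (Theorems 5.4 and 5.5 and Corollary 5.6) describes the value process under full information as the square-integrable solution of a backward stochastic differential equation (BSDE). They turn to BSDEs because no existence result for classical solutions of the Hamilton-Jacobi-Bellman (HJB) equation is available, even without self-excitation. Their verification theorem for that equation (Theorem 4.6) assumes both a classical solution and uniform integrability under every strategy. Their comparison with the Cox model (Propositions 7.1 and 7.2) assumes that the value function increases with the intensity.

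The general theory does not seem to settle these questions. For Hawkes jump-diffusions with exponential kernel, \citet{BCR} give a verification theorem, and \citet{LWX} prove continuity of the value function and the dynamic programming principle for bounded costs. Other kernels are handled through Markov approximations by \citet{KT} and \citet{BMY}. Optimality equations for risk-sensitive jump models are derived by \citet{GZ}, and by \citet{GLZ} under conditions that control the growth of rates and costs. The obstacle in our problem is that exponential moments of a self-exciting process explode in finite time. Estimates that are uniform over strategies may therefore fail while the value is still finite.

In this work we solve the HJB equation and obtain the solution of the BSDE from it. The kernels are arbitrary continuous nonnegative functions, so the intensity need not be Markov. Throughout, the marks have exponential moments and the premiums are Lipschitz functions of a state variable, which may include the claims record (Assumption \ref{ass:main}). We construct a solution on a maximal time interval $I$, and Theorem \ref{T:bsde} identifies it with the value function and characterizes all optimal strategies. If the self-exciting kernel is strictly positive for a non-null set of claim sizes, Theorem \ref{T:harnack} gives a Harnack inequality. It implies that the value is infinite at all times before the left endpoint of $I$, so the construction loses nothing. Theorem \ref{T:reg} shows that the value function is locally Lipschitz on $I$. It is of class $C^1$ if the premiums are continuously differentiable in the state and the pointwise minimizer is unique, and this last condition cannot be dropped. For exponential kernels with nonzero self-excitation, Theorem \ref{T:widder} shows that every nonnegative solution is the value function. For such solutions the uniform integrability hypothesis of \citet{CC} is thus superfluous.

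We then turn to the strategies. For premiums proportional to the intensity, Proposition \ref{P:volterra} solves the problem through a scalar Volterra equation. Theorem \ref{T:comp} determines exactly when the value function is increasing in the self-exciting case, if the premiums are time-independent functions of the intensity and reinsurance is priced proportionally to it. Under the expected value principle with small risk aversion the comparison with the Cox model is reversed.

Two points about the relation with \citet{CC} should be made. First, their BSDE theorem is stated for general predictable premiums, and ours is not. Second, their existence proof uses finiteness of all exponential moments of the aggregate claims, which fails under self-excitation. Remark \ref{R:L2} shows that the square-integrable class has to be replaced and that the restriction to $I$ is necessary.

Section \ref{sec:model} sets up the model and Section \ref{sec:problem} the control problem. The HJB equation is solved in Section \ref{sec:hjb}, and the main theorems are stated in Section \ref{sec:main}. Section \ref{sec:strategy} contains the explicit solution and Section \ref{sec:comp} the comparison results. The two longest proofs are given in Appendix \ref{app}.

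\section{The mathematical framework}\label{sec:model}

\noindent Fix $T>0$, $\rho>0$ and probability laws $\Fa,\Fb$ on $[0,+\infty)$. On the canonical space, let $\Q$ be the law of two independent Poisson random measures $m^{(1)},m^{(2)}$ on $(0,T]\times[0,+\infty)$, with intensities $\Fa(\ud z)\ud s$ and $\rho\Fb(\ud z)\ud s$. The points of $m^{(1)}$ are the claims and those of $m^{(2)}$ are the external shocks. Integrals in $z$ are over $[0,+\infty)$.

We use a state variable that is constant between events. Let $E$ be a separable Banach space, put $\br\xi=1+\|\xi\|$, and let
\[
\lambda(t,\xi)=g(t)+e_t(\xi),\qquad t\in[0,T],\ \xi\in E.
\]
Here $g$ is continuous, each $e_t$ is a linear functional of norm at most one, and $t\mapsto e_t(\xi)$ is continuous for every $\xi$. A point $(t,z)$ of $m^{(i)}$ adds to the state a vector $J^{(i)}(t,z)\in E$, which is continuous in $t$ and Borel in $z$. We require that
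\[
h^{(i)}(s,t,z):=e_s\big(J^{(i)}(t,z)\big)\ge0\quad\text{for }t\le s,
\]
and that $\kappa_i(z):=1+\max_t\|J^{(i)}(t,z)\|$ be $F^{(i)}$-integrable, $i=1,2$. Set
\[
\ul(t,\xi)=\min_{s\in[t,T]}\lambda(s,\xi),\qquad O_t=\{\xi\in E:\ul(t,\xi)>0\},
\]
and suppose $O_0\neq\emptyset$. For an interval $I$ write $O_I=\{(t,\xi):t\in I,\ \xi\in O_t\}$. The sets $O_t$ are open, convex and increasing in $t$. We write $\xi\preceq_t\xi'$ if $\lambda(s,\xi)\le\lambda(s,\xi')$ for all $s\in[t,T]$. In particular, $\xi\preceq_t\xi+J^{(i)}(t,z)$.

Given initial data $(t,\xi)\in O_{[0,T]}$, let $\{\F_s,\ s\in[t,T]\}$ be the augmented filtration generated by the points after $t$. Let $N_s$ and $C_s$ be the number and the total size of the claims in $(t,s]$, and define
\[
\Xi_s=\xi+\sum_{i=1}^2\int_t^s\!\!\int J^{(i)}(v,z)\,m^{(i)}(\ud v,\ud z),\qquad
S_s=\br\xi+\sum_{i=1}^2\int_t^s\!\!\int\kappa_i(z)\,m^{(i)}(\ud v,\ud z).
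\]
The process $S$ is nondecreasing and dominates $\br{\Xi}$ and $N$. The claim intensity is $\lambda_s=\lambda(s,\Xi_s)\ge\ul(t,\xi)$. We denote by $\Pp_{t,\xi}$ the law under which the compensators on $(t,T]$ are
\[
\nu^{(1)}(\ud s,\ud z)=\lambda_{s^-}\Fa(\ud z)\ud s,\qquad \nu^{(2)}(\ud s,\ud z)=\rho\Fb(\ud z)\ud s,
\]
and we put $\widetilde m^{(i)}=m^{(i)}-\nu^{(i)}$. Since $\lambda_s\le\max|g|+S_s$, Gronwall's lemma bounds the mean of $S$ stopped at the $n$-th event uniformly in $n$, so there is no explosion. The likelihood formula for nonexplosive marked point processes \citep{Jacod} gives
\begin{equation}\label{density}
\frac{\ud\Pp_{t,\xi}}{\ud\Q}=\exp\Big(-\int_t^T(\lambda_s-1)\ud s+\int_t^T\ln\lambda_{s^-}\,\ud N_s\Big).
\end{equation}

\begin{example}\label{ex}
(i) {\em The exponential model.} Let $\alpha,\beta>0$ and let $\ell\ge0$ be Borel. Take $E=\R$ and
\[
\lambda(t,\xi)=\beta+e^{-\alpha t}\xi,\qquad \Ja(t,z)=e^{\alpha t}\ell(z),\qquad \Jb(t,z)=e^{\alpha t}z.
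\]
Then $\ud\lambda_s=\alpha(\beta-\lambda_s)\ud s+\int\ell(z)m^{(1)}(\ud s,\ud z)+\int z\,m^{(2)}(\ud s,\ud z)$, which is the model of \citet{CC}. The map $(t,\xi)\mapsto(t,\lambda(t,\xi))$ is a diffeomorphism of $O_{[0,T]}$ onto $[0,T]\times(0,+\infty)$.

\noindent(ii) {\em General memory.} Let $k_i(s,z)\ge0$ be continuous in $s$ and Borel in $z$. An example is the power law $k_1(s,z)=\ell(z)(1+s)^{-\alpha}$. Take $E=C([0,T])$, $\lambda(t,\xi)=\xi(t)$ and $J^{(i)}(t,z)=k_i((\cdot-t)^+,z)$. Then
\[
\lambda_s=\xi(s)+\sum_{i=1}^2\int_t^s\!\!\int k_i(s-v,z)\,m^{(i)}(\ud v,\ud z).
\]
The state is the future intensity curve in the absence of new events; see \citet{GKR} for a related use of forward curves. Further coordinates, such as the number or the total size of past claims, can be added to $E$ for use in the premiums.
\end{example}

\begin{definition}
The model is {\em self-exciting} if $\min_{0\le t\le s\le T}h^{(1)}(s,t,z)>0$ for all $z$ in a set of positive $\Fa$-measure. It is {\em of Cox type} if $h^{(1)}(\cdot,\cdot,z)=0$ for $\Fa$-almost all $z$.
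\end{definition}

\noindent The exponential model is self-exciting if $\Fa(\ell>0)>0$, and of Cox type otherwise.

\section{Problem formulation}\label{sec:problem}

\noindent Contracts are indexed by a compact metric space $U$. Under contract $u$ the insurer retains $\Phi(z,u)\in[0,z]$ of a claim $z$, where $\Phi$ is Borel in $z$ and continuous in $u$. She collects premiums at rate $c(t,\xi)\ge0$ and pays the reinsurer at rate $q(t,\xi,u)\ge0$. There is a null contract $u_N$, with $\Phi(z,u_N)=z$ and $q(t,\xi,u_N)=0$. A strategy is a predictable $U$-valued process on $[t,T]$, and $\cU_t$ is the set of strategies. We regard a strategy as a function of the points, so it can be used from any initial state. With interest rate $r\ge0$, the wealth satisfies
\[
\ud X^u_s=\big(rX^u_s+c(s,\Xi_s)-q(s,\Xi_s,u_s)\big)\ud s-\int\Phi(z,u_s)\,m^{(1)}(\ud s,\ud z),\qquad X^u_t=x.
\]
Let $\eta>0$ be the risk aversion, and put $\eta_s=\eta e^{r(T-s)}$, $\bar\eta=\eta e^{rT}$ and $p(s,\xi,u)=\eta_s(q(s,\xi,u)-c(s,\xi))$. Then $e^{-\eta X^u_T}=e^{-\eta_tx}G^u_T$, where
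\[
G^u_s=\exp\Big(\int_t^sp(v,\Xi_v,u_v)\ud v+\int_t^s\!\!\int\eta_v\Phi(z,u_v)\,m^{(1)}(\ud v,\ud z)\Big).
\]
We may therefore take $x=0$. Maximizing expected utility amounts to computing the value function
\[
\varphi(t,\xi)=\inf_{u\in\cU_t}\bE_{t,\xi}[G^u_T]\in[0,+\infty].
\]
The next assumption is in force in the rest of the paper.

\begin{assumption}\label{ass:main}
\begin{itemize}
\item[]
\item[i)] For every $a\ge0$, $\ \mu(a):=\int e^{\bar\eta z+a\kappa_1(z)}\Fa(\ud z)+\int e^{a\kappa_2(z)}\Fb(\ud z)<+\infty$.
\item[ii)] The functions $c$ and $q$ are continuous on $O_{[0,T]}$ and $O_{[0,T]}\times U$. They are Lipschitz in $\xi$, uniformly in $(t,u)$.
\end{itemize}
\end{assumption}

\begin{remark}
In the exponential model, i) follows from \citet[Assumption 3.5 i)]{CC}. If $\ell$ is bounded, the claim sizes need only the exponential moment of order $\bar\eta$. No exponential moment of the cumulative reinsurance premium is required. Condition ii) holds for the expected value and variance principles, which are linear in $\lambda$, and for premiums that do not depend on the state.
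\end{remark}

\noindent By ii) we can fix $L\ge1$ such that $p-\lambda$ is $L$-Lipschitz in $\xi$ and $|p|+\lambda+\rho\le L\br\xi$. For $K\ge0$ we set
\[
\eps(K)=\frac1{4L\mu(K+1)}.
\]

\begin{lemma}\label{L:mom}
If $t\le a\le b\le T$ and $b-a\le\eps(K)$, then
\[
\bE_{t,\xi}\big[e^{\bar\eta(C_b-C_a)+KS_b}\,\big|\,\F_a\big]\le e^{(K+1)S_a}.
\]
\end{lemma}

\begin{proof}
For $s\in[a,b]$ put $K_s=K+(b-s)/\eps(K)\in[K,K+1]$. The positive process $\exp(\bar\eta(C_s-C_a)+K_sS_s-K_aS_a)$ starts at one. Its drift, divided by the process itself, is at most $-S_s/\eps(K)+(\lambda_s+\rho)\mu(K+1)\le0$. It is therefore a supermartingale.
\end{proof}

\noindent By \eqref{density}, $\bE_{t,\xi}[G^u_T]=\bE^\Q[e^{\Gamma(t,\xi,u)}]$, where
\begin{equation}\label{Gamma}
\Gamma(t,\xi,u)=\int_t^T\big(p(s,\Xi_s,u_s)-\lambda_s+1\big)\ud s+\int_t^T\!\!\int\big(\eta_s\Phi(z,u_s)+\ln\lambda_{s^-}\big)m^{(1)}(\ud s,\ud z).
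\end{equation}
Replace $\xi$ by $\xi'\succeq_t\xi$, keeping $u$ and the points fixed. The second integral does not decrease, and the first changes by at most $LT\|\xi'-\xi\|$. Hence
\begin{equation}\label{oneside}
\varphi(t,\xi)\le e^{LT\|\xi'-\xi\|}\varphi(t,\xi')\qquad\text{for }\xi\in O_t,\ \xi\preceq_t\xi'.
\end{equation}

\section{The Hamilton-Jacobi-Bellman equation}\label{sec:hjb}

\noindent For a function $\psi$ of $(t,\xi)$ define
\begin{align*}
\Psi^u\psi(t,\xi)&=p(t,\xi,u)\psi(t,\xi)+\lambda(t,\xi)\int\big[e^{\eta_t\Phi(z,u)}\psi(t,\xi+\Ja(t,z))-\psi(t,\xi)\big]\Fa(\ud z),\\
\cH\psi(t,\xi)&=\inf_{u\in U}\Psi^u\psi(t,\xi)+\rho\int\big[\psi(t,\xi+\Jb(t,z))-\psi(t,\xi)\big]\Fb(\ud z).
\end{align*}
The HJB equation is
\begin{equation}\label{HJB}
\partial_t\psi+\cH\psi=0,\qquad\psi(T,\cdot)=1.
\end{equation}
Consider the exponential model and write $\psi(t,\xi)=\widehat\psi(t,\lambda(t,\xi))$, with $\widehat\psi$ of class $C^1$. Expressing the premiums in terms of $\lambda$, equation \eqref{HJB} becomes the reduced equation of \citet{CC}, namely $\widehat\psi(T,\cdot)=1$ and
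\begin{multline}\label{HJBexp}
\partial_t\widehat\psi+\alpha(\beta-\lambda)\partial_\lambda\widehat\psi+\rho\int\big[\widehat\psi(t,\lambda+z)-\widehat\psi\,\big]\Fb(\ud z)\\
+\inf_{u\in U}\Big\{\eta_t\big(q(t,\lambda,u)-c(t,\lambda)\big)\widehat\psi+\lambda\int\big[e^{\eta_t\Phi(z,u)}\widehat\psi(t,\lambda+\ell(z))-\widehat\psi\,\big]\Fa(\ud z)\Big\}=0.
\end{multline}

\begin{definition}
For an interval $I\subseteq[0,T]$, the class $\cC(I)$ consists of the continuous functions $\psi$ on $O_I$ with two properties. First, $t\mapsto\psi(t,\xi)$ is continuously differentiable for each $\xi$. Second, for each compact interval $I'\subseteq I$ there is $K$ such that $|\psi(t,\xi)|\le e^{K\br\xi}$ on $O_{I'}$.
\end{definition}

In Section \ref{sec:comp} we shall also need two modified operators. We obtain $\cH^+$ from $\cH$ by replacing $\psi(t,\xi+\Ja(t,z))$ with its maximum with $\psi(t,\xi)$, and $\cH^-$ by using the minimum. The next proof uses a weight that varies with time, as in the abstract Cauchy-Kowalevski theorem \citep{Nirenberg}.

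\begin{lemma}\label{L:local}
Let $\cG\in\{\cH,\cH^+,\cH^-\}$ and $0\le a<b\le T$.
\begin{itemize}
\item[(a)] Let $\psi_1,\psi_2\in\cC([a,b])$ satisfy $\partial_t\psi_1+\cG\psi_1\ge0\ge\partial_t\psi_2+\cG\psi_2$ and $\psi_1(b,\cdot)\le\psi_2(b,\cdot)$. Then $\psi_1\le\psi_2$.
\item[(b)] Let $f$ be continuous on $O_b$ with $0<f(\xi)\le e^{K\br\xi}$, and let $b-a\le\eps(K)$. Then there is $\psi\in\cC([a,b])$ with $\partial_t\psi+\cG\psi=0$ and $\psi(b,\cdot)=f$. Moreover, $\psi(t,\xi)\ge e^{-L(b-t)\br\xi}f(\xi)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $D\ge0$ put
\begin{multline*}
\cA D(t,\xi)=L\br\xi\Big\{\int e^{\bar\eta z}\big[D(t,\xi)+D(t,\xi+\Ja(t,z))\big]\Fa(\ud z)\\
+\int\big[D(t,\xi)+D(t,\xi+\Jb(t,z))\big]\Fb(\ud z)\Big\}.
\end{multline*}
By the choice of $L$,
\begin{equation}\label{lip}
|\cG\psi_1-\cG\psi_2|\le\cA|\psi_1-\psi_2|,
\end{equation}
and $\cG\psi_1-\cG\psi_2\le\cA[(\psi_1-\psi_2)^+]$ at the points where $\psi_1\ge\psi_2$. Let $w(t,\xi)=\exp\{(K+(b-t)/\eps(K))\br\xi\}$. For $0\le b-t\le\eps(K)$ we have $\cA w\le2L\mu(K+1)\br\xi w=-\frac12\partial_tw$, and so
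\begin{equation}\label{half}
\int_t^b\cA w(s,\xi)\ud s\le\tfrac12w(t,\xi).
\end{equation}

(a) Choose $K$ with $|\psi_i|\le e^{K\br\xi}$. The function $D=(\psi_1-\psi_2)^+$ is absolutely continuous in $t$ and satisfies $D(t,\xi)\le\int_t^b\cA D(s,\xi)\ud s$. On the time interval $b-t\le\eps(K)$ the supremum of $D/w$ is finite. By \eqref{half} it is at most half of itself, so $D=0$ there. Finitely many repetitions with the same $K$ cover $[a,b]$.

(b) Consider the Banach space of continuous functions on $O_{[a,b]}$ with finite norm $\sup|\psi|/w$. For such $\psi$ the function $\cG\psi$ is continuous, by dominated convergence and compactness of $U$. By \eqref{lip}, \eqref{half} and $\cG0=0$, the map $\psi\mapsto f+\int_t^b\cG\psi(s,\cdot)\ud s$ is a contraction of this space. Its fixed point solves the equation, and it is nonnegative by (a). Then $\cG\psi\ge-L\br\xi\psi$, which gives the lower bound.
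\end{proof}

\begin{proposition}\label{P:max}
There is a largest interval $I\subseteq[0,T]$ containing $T$ on which \eqref{HJB} has a solution $\psi\in\cC(I)$. This solution is unique in $\cC(I)$, and $\psi\ge e^{-LT\br\xi}$. Either $I=[0,T]$, or $I=(t^*,T]$ for some $t^*\in[0,T)$ and
\begin{equation}\label{blow}
\sup_{(t,\xi)\in O_I}\frac{\ln\psi(t,\xi)}{\br\xi}=+\infty.
\end{equation}
\end{proposition}

\begin{proof}
Let $I$ be the union of the intervals $[a,T]$ that carry a solution in $\cC([a,T])$. By Lemma \ref{L:local}(a) these solutions are nonnegative and agree on overlaps. The lower bound follows from $\cH\psi\ge-L\br\xi\psi$. By Lemma \ref{L:local}(b), $I$ is nonempty and relatively open in $[0,T]$. Suppose $I=(t^*,T]$ and $\psi\le e^{K\br\xi}$ on $O_I$. Restarting from some $b\in I$ with $b-t^*\le\eps(K)$ would give $t^*\in I$, a contradiction.
\end{proof}

\noindent From now on $I$ denotes this interval, and we put $t^*=-\infty$ if $I=[0,T]$.

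\section{The BSDE and the value function}\label{sec:main}

\noindent Fix initial data $(t,\xi)$, and write $G^N$ for $G^u$ with $u\equiv u_N$. The Snell envelope $W^N_s$ is the essential infimum of $\bE_{t,\xi}[G^u_T|\F_s]$ over the strategies equal to $u_N$ on $[t,s]$. The BSDE of \citet{CC} is
\begin{equation}\label{bsde}
Y_s=G^N_T-\int_s^T\max_{u\in U}\widetilde f(v,Y_{v^-},\Theta^{(1)}_v,u)\ud v-\sum_{i=1}^2\int_s^T\!\!\int\Theta^{(i)}_v(z)\,\widetilde m^{(i)}(\ud v,\ud z),
\end{equation}
for $s\in[t,T]$, where
\[
\widetilde f(v,y,\Theta,u)=-y\eta_vq(v,\Xi_{v^-},u)+\lambda_{v^-}\int[y+\Theta(z)]\big[1-e^{-\eta_v(z-\Phi(z,u))}\big]\Fa(\ud z).
\]

\begin{definition}
The class $\mathcal S$ consists of the triples $(Y,\Theta^{(1)},\Theta^{(2)})$ with the following properties. The process $Y$ is c\`adl\`ag and adapted, and $|Y_s|\le G^N_se^{KS_s}$ on $[t,T]$ for some constant $K$. The fields $\Theta^{(i)}$ are predictable, and $\int_t^T\!\int|\Theta^{(i)}|\,\ud\nu^{(i)}<+\infty$ a.s.
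\end{definition}

\begin{theorem}\label{T:bsde}
The value function $\varphi$ coincides on $O_I$ with the solution $\psi$ of Proposition \ref{P:max}. For $(t,\xi)\in O_I$, the BSDE \eqref{bsde} has a unique solution in $\mathcal S$. It is given by $Y_s=W^N_s=G^N_s\varphi(s,\Xi_s)$ and
\begin{align*}
\Theta^{(1)}_s(z)&=G^N_{s^-}\big[e^{\eta_sz}\varphi(s,\Xi_{s^-}+\Ja(s,z))-\varphi(s,\Xi_{s^-})\big],\\
\Theta^{(2)}_s(z)&=G^N_{s^-}\big[\varphi(s,\Xi_{s^-}+\Jb(s,z))-\varphi(s,\Xi_{s^-})\big].
\end{align*}
A strategy is optimal if and only if its value at time $s$ minimizes $u\mapsto\Psi^u\varphi(s,\Xi_{s^-})$, $\ud s\otimes\ud\Pp_{t,\xi}$-a.e. There is a Borel minimizer $u^*$ on $O_I$. The strategy $u_s=u^*(s,\Xi_{s^-})$ is optimal and makes $G^u_s\varphi(s,\Xi_s)$ a martingale.
\end{theorem}

\begin{proof}
Let $(Y,\Theta^{(1)},\Theta^{(2)})\in\mathcal S$ solve \eqref{bsde}, let $u\in\cU_t$, and put $Y^u=(G^u/G^N)Y$. Between events, $G^u/G^N$ grows at relative rate $\eta_sq$. At a claim of size $z$ it is multiplied by $e^{-\eta_s(z-\Phi(z,u_s))}$. As in \citet[Theorem 5.4]{CC}, the product rule shows that $Y^u-A^u$ is a local martingale, where
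\[
A^u_s=\int_t^s\frac{G^u_v}{G^N_v}\Big[\max_{u'\in U}\widetilde f(v,Y_{v^-},\Theta^{(1)}_v,u')-\widetilde f(v,Y_{v^-},\Theta^{(1)}_v,u_v)\Big]\ud v
\]
is nondecreasing. Let $t\le a\le b\le T$ with $b-a\le\eps(K+LT)$. Then
\[
\sup_{s\in[a,b]}|Y^u_s|\le G^u_a\,e^{\bar\eta(C_b-C_a)+(K+LT)S_b}.
\]
By Lemma \ref{L:mom}, the right side is integrable on each set $\{G^u_a+S_a\le n\}\in\F_a$. We localize, and use dominated convergence for $Y^u$ and monotone convergence for $A^u$. This gives
\begin{equation}\label{window}
\bE_{t,\xi}[Y^u_b|\F_a]=Y^u_a+\bE_{t,\xi}[A^u_b-A^u_a|\F_a].
\end{equation}
A function that is measurable in one variable and continuous in $u\in U$ has a measurable maximizer \citep[Theorem 18.19]{AB}. Hence there is $\bar u\in\cU_t$ with $A^{\bar u}=0$. Applying \eqref{window} to $\bar u$ on successive intervals, backwards from $T$, gives $Y\ge0$. All terms in \eqref{window} are then nonnegative, so these identities can be chained:
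\begin{equation}\label{chain}
\bE_{t,\xi}[G^u_T|\F_s]=Y^u_s+\bE_{t,\xi}[A^u_T-A^u_s|\F_s],\qquad s\in[t,T],\ u\in\cU_t.
\end{equation}
Thus $Y_s\le W^N_s$, and equality follows by using $\bar u$ after time $s$. This determines $Y$, and the jumps of $Y$ determine $\Theta^{(i)}$ up to $\nu^{(i)}\otimes\Pp_{t,\xi}$-null sets. Taking $s=t$, we find that $Y_t=\varphi(t,\xi)$ and that $u$ is optimal if and only if $A^u_T=0$.

Now define a triple by the formulas in the statement, with $\psi$ in place of $\varphi$. It lies in $\mathcal S$ by Assumption \ref{ass:main} i), because $\psi\in\cC(I)$. The jumps of $Y$ are those required by \eqref{bsde}, and
\[
\widetilde f(s,Y_{s^-},\Theta^{(1)}_s,u)=G^N_{s^-}\big(\Psi^{u_N}\psi-\Psi^u\psi\big)(s,\Xi_{s^-}).
\]
Between events, therefore,
\[
\frac{\ud Y_s}{\ud s}=-G^N_s\big(\eta_sc\,\psi+\cH\psi\big)(s,\Xi_s)=\max_u\widetilde f-\lambda_s\int\Theta^{(1)}_s\,\ud\Fa-\rho\int\Theta^{(2)}_s\,\ud\Fb.
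\]
So this triple solves \eqref{bsde}, and $\psi(t,\xi)=Y_t=\varphi(t,\xi)$. The selection theorem above provides $u^*$, and the remaining assertions follow from \eqref{chain}.
\end{proof}

The interval $I$ was defined by a growth condition in $\xi$. A priori, the value could stay finite before $t^*$ and grow faster than exponentially in $\xi$. The next theorem excludes this for self-exciting models. The reason is that a burst of $n$ claims has probability at least exponentially small in $n$, whereas for a Poisson process this probability decays like $1/n!$.

\begin{theorem}[Harnack inequality]\label{T:harnack}
\begin{itemize}
\item[]
\item[(a)] Let the model be self-exciting. For every $(t,\xi)\in O_{[0,T)}$ and $\delta\in(0,T-t]$ there is $K$ such that
\[
\varphi(s,\zeta)\le e^{K\br\zeta}\varphi(t,\xi)\qquad\text{for all }(s,\zeta)\in O_{[t+\delta,T]}.
\]
Consequently, $\varphi(t,\cdot)\equiv+\infty$ for $0\le t<t^*$.
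\item[(b)] If the model is of Cox type, then $I=[0,T]$.
\item[(c)] In any model, if $t^*\ge0$ and $\xi\in O_{t^*}$, then $\varphi(t^*,\xi)=\lim_{s\downarrow t^*}\varphi(s,\xi)\in(0,+\infty]$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose a Borel set $\cZ$ with $\Fa(\cZ)>0$ and constants $h_0,\kappa_0>0$ such that $h^{(1)}\ge h_0$ and $\kappa_1\le\kappa_0$ for $z\in\cZ$. Put $\gamma=\min\{h_0,\ul(t,\xi)\}$ and $n=\lceil\|\zeta-\xi\|/h_0\rceil$. Let $\Omega_n$ be the event that $(t,s]$ contains no external shock and exactly $n$ claims, all with sizes in $\cZ$. Then
\begin{equation}\label{Qn}
\Q(\Omega_n)\ge e^{-(1+\rho)T}\frac{(\delta\Fa(\cZ))^n}{n!}.
\end{equation}
On $\Omega_n$, the intensity just before the $j$-th claim is at least $j\gamma$, and $\br{\Xi}\le\br\xi+n\kappa_0$ on $[t,s]$. For any $u\in\cU_t$, the factor of $e^{\Gamma(t,\xi,u)}$ that comes from $(t,s]$ is therefore at least
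\begin{equation}\label{factor}
e^{-LT(\br\xi+n\kappa_0)}\gamma^n\,n!.
\end{equation}
On $\Omega_n$ we also have $e_v(\Xi_s-\zeta)\ge nh_0-\|\zeta-\xi\|\ge0$ for $v\ge s$. Thus $\zeta\preceq_s\Xi_s$, and $\|\Xi_s-\zeta\|\le n(\kappa_0+h_0)$.

Under $\Q$ the points after $s$ are independent of $\F_s$. With the earlier points frozen, $u$ is a strategy in $\cU_s$. By \eqref{oneside}, the conditional expectation of the remaining factor of $e^\Gamma$ is at least $e^{-LTn(\kappa_0+h_0)}\varphi(s,\zeta)$ on $\Omega_n$. We multiply this by \eqref{Qn} and \eqref{factor}, and the factorials cancel. Hence
\[
\varphi(t,\xi)\ge e^{-K_1(1+n)}\varphi(s,\zeta),
\]
with $K_1$ independent of $(s,\zeta)$. Since $1+n$ is at most a constant times $\br\zeta$, the inequality follows. If $t<t^*$ and $\varphi(t,\xi)<+\infty$, the choice $\delta=t^*-t$ contradicts \eqref{blow}.

(b) Given $m^{(2)}$, the claims form a Poisson measure, with $\lambda_s\le L\br\xi+\int_t^T\!\int\kappa_2\,\ud m^{(2)}$. Put $M=\int(e^{\bar\eta z}-1)\Fa(\ud z)$. Null reinsurance gives
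\[
\varphi(t,\xi)\le\bE_{t,\xi}\big[e^{\bar\eta C_T}\big]=\bE_{t,\xi}\big[e^{M\int_t^T\lambda_s\ud s}\big]\le e^{MTL\br\xi+\rho T\mu(MT)},
\]
which excludes \eqref{blow}.

(c) Let $\Omega^s$ be the event that $(t^*,s]$ contains no point, so that $\Q(\Omega^s)\uparrow1$ as $s\downarrow t^*$. Conditioning as in (a) gives $\varphi(t^*,\xi)\ge\Q(\Omega^s)e^{-L\br\xi(s-t^*)}\varphi(s,\xi)$. On the other hand, the feedback $u^*$ is optimal from $(s,\xi)$. Used from $(t^*,\xi)$, it therefore satisfies
\[
\bE^\Q[e^\Gamma\mathbf 1_{\Omega^s}]\le e^{(L\br\xi+1)(s-t^*)}\varphi(s,\xi).
\]
Letting $s\downarrow t^*$, with monotone convergence in the last display, we get $\limsup\varphi(s,\xi)\le\varphi(t^*,\xi)\le\liminf\varphi(s,\xi)$.
\end{proof}

\noindent We next consider regularity in the state variable.

\begin{assumption}\label{ass:smooth}
\begin{itemize}
\item[]
\item[i)] The function $p$ is Fr\'echet differentiable in $\xi$, and $D_\xi p(t,\cdot,\cdot):O_t\times U\to E^*$ is continuous for each $t$.
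\item[ii)] For each $(t,\xi)\in O_I$, the minimizer of $u\mapsto\Psi^u\varphi(t,\xi)$ is unique.
\end{itemize}
\end{assumption}

\begin{remark}
Condition ii) follows from the strict convexity assumed in \citet[Proposition 4.7]{CC}. It can be checked on the data. Suppose that $U\subset\R^n$ is convex, that $q$ and $\Phi$ are convex in $u$, and that $\Fa(\Phi(\cdot,u)\ne\Phi(\cdot,u'))>0$ for $u\ne u'$. Since $\varphi>0$, the map $u\mapsto\Psi^u\varphi$ is then strictly convex. This covers proportional reinsurance of nonzero claims with any convex premium.
\end{remark}

\begin{theorem}[Regularity]\label{T:reg}
For $t\in I$ the function $\ln\varphi(t,\cdot)$ is locally Lipschitz. For every $a_0\in I$ there is $K$ such that
\begin{equation}\label{grad}
\limsup_{\xi'\to\xi}\frac{|\ln\varphi(t,\xi')-\ln\varphi(t,\xi)|}{\|\xi'-\xi\|}\le K\Big(1+\frac{\br\xi}{\ul(t,\xi)}\Big),\qquad(t,\xi)\in O_{[a_0,T]}.
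\end{equation}
Under Assumption \ref{ass:smooth}, $u^*$ is continuous and $\varphi$ is continuously Fr\'echet differentiable on $O_I$.
\end{theorem}

In the exponential model, self-excitation also makes the growth condition unnecessary for uniqueness. The following is an analogue of the theorem of \citet{Widder} on nonnegative solutions of the heat equation; see \citet{BPSV} for a linear nonlocal version.

\begin{theorem}[Uniqueness of nonnegative solutions]\label{T:widder}
Consider the exponential model with $\Fa(\ell>0)>0$, and let $t_0\in[0,T)$. Let $\psi\ge0$ be continuous on $O_{(t_0,T]}$, with $\psi(T,\cdot)=1$. Suppose that, for $t<T$, each map $t\mapsto\psi(t,\xi)$ is continuously differentiable and $\partial_t\psi+\cH\psi=0$. Then $(t_0,T]\subseteq I$ and $\psi=\varphi$.
\end{theorem}

\noindent Both proofs are in Appendix \ref{app}. For the model of \citet{CC}, the four theorems combine as follows.

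\begin{corollary}\label{C:main}
Consider the exponential model under Assumption \ref{ass:main}, and let $\widehat\varphi(t,\lambda)$ be the value function in terms of the current intensity.
\begin{itemize}
\item[i)] For all $\lambda>0$, $\widehat\varphi(t,\lambda)$ is finite if $t>t^*$ and infinite if $t<t^*$. If $\Fa(\ell>0)=0$, then $I=[0,T]$.
\item[ii)] For initial times in $I$, the process $W^N_s=G^N_s\widehat\varphi(s,\lambda_s)$ gives the unique solution of \eqref{bsde} in $\mathcal S$, and there is an optimal strategy that is a function of $(s,\lambda_{s^-})$.
\item[iii)] For $t\in I$, $\ln\widehat\varphi(t,\cdot)$ is Lipschitz on $[1,+\infty)$. Under Assumption \ref{ass:smooth}, $\widehat\varphi$ belongs to $C^1(I\times(0,+\infty))$ and is a classical solution of \eqref{HJBexp}.
\item[iv)] If $\Fa(\ell>0)>0$, every nonnegative solution of \eqref{HJBexp} in $C^1((t_0,T)\times(0,+\infty))\cap C((t_0,T]\times(0,+\infty))$ equals $\widehat\varphi$. No such solution exists if $t_0<t^*$.
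\end{itemize}
\end{corollary}

\begin{proof}
Apply the change of variables of Example \ref{ex}(i). We have $\ul\ge e^{-\alpha T}\lambda$ and $\br\xi\le1+e^{\alpha T}(\lambda+\beta)$, so the right side of \eqref{grad} is bounded for $\lambda\ge1$.
\end{proof}

\begin{remark}\label{R:L2}
The class $\mathcal S$ cannot be replaced by the square-integrable class of \citet{CC}. In the exponential model take $t=0$, $\Fa=\Fb=\delta_1$, $\ell(1)>0$, $\Phi(z,u)=uz$, a constant $c$, and $q=q_0(1-u)$. Their assumptions then hold. The estimates leading to \eqref{Qn} and \eqref{factor}, applied to the density \eqref{density}, give $\Pp_{0,\xi}(N_T=n)\ge e^{-K(1+n)}$ with $K$ independent of $\eta$. (A similar bound is used in \citet[Example 3.2]{LWX}.) For $\eta>K$, neither $e^{\eta C_T}$ nor $G^N_T$ is integrable, contrary to \citet[Proposition 3.6(a)]{CC}.

Suppose that \eqref{bsde} had a solution with $Y\in L^2(\ud s\otimes\Pp_{0,\xi})$ and $\Theta^{(i)}\in L^2(\nu^{(i)}\otimes\Pp_{0,\xi})$. We have $|\widetilde f|\le(\bar\eta q_0+\lambda)|Y|+\lambda\int|\Theta^{(1)}|\ud\Fa$, and $\bE_{0,\xi}\int_0^T\lambda_s^2\ud s<+\infty$ by Gronwall's lemma. The Cauchy-Schwarz inequality would make $G^N_T$ integrable, so there is no such solution. If $U=[0,1]$, full reinsurance gives $\varphi\le e^{\bar\eta q_0T}$, so $I=[0,T]$ and Theorem \ref{T:bsde} applies for every $\eta$. If instead $U=[\frac12,1]$ and $\eta>2K$, then $\varphi(0,\xi)=+\infty$. Thus $I\neq[0,T]$ does occur.
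\end{remark}

\begin{remark}
Assumption \ref{ass:smooth} ii) cannot be omitted. In the previous example take $\ell=0$, $r=0$, $U=\{0,1\}$ and $\eta q_0=\beta(e^\eta-1)$. Using the optimal feedback and conditioning on $m^{(2)}$, we get
\[
\widehat\varphi(t,\lambda)=e^{-\eta c(T-t)}\,\bE\Big[\exp\Big((e^\eta-1)\int_t^T\min\{\beta,\lambda_s\}\ud s\Big)\Big].
\]
Each $\lambda_s$ is an increasing affine function of $\lambda$. Along every path, the left derivative in $\lambda$ of the exponential is therefore at least its right derivative. At $\lambda=\beta$ the inequality is strict if no shock occurs. By dominated convergence, $\widehat\varphi(t,\cdot)$ has a corner at $\beta$ for every $t<T$.
\end{remark}

\section{The optimal strategy for premiums proportional to the intensity}\label{sec:strategy}

\noindent From now on the premiums depend on the state only through the current intensity. We write them as $c(t,\lambda)$ and $q(t,\lambda,u)$, for $\lambda>0$. For a Borel function $\vt$ with $\int e^{\bar\eta z+\vt(z)}\Fa(\ud z)<+\infty$, set
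\begin{equation}\label{H}
H(t,\lambda,\vt)=\min_{u\in U}\Big\{p(t,\lambda,u)+\lambda\int\big(e^{\eta_t\Phi(z,u)+\vt(z)}-1\big)\Fa(\ud z)\Big\}.
\end{equation}
For positive $\psi$ in one of the classes $\cC$, we have $\inf_u\Psi^u\psi(t,\xi)=\psi(t,\xi)H(t,\lambda(t,\xi),\vt_\psi)$, where
\[
\vt_\psi(z)=\ln\psi(t,\xi+\Ja(t,z))-\ln\psi(t,\xi).
\]
In $\cH^+$ and $\cH^-$, the function $\vt_\psi$ is replaced by $\vt_\psi\vee0$ and $\vt_\psi\wedge0$, respectively.

Under the expected value and variance principles the solution is explicit. Without control, the formula below is the familiar exponential-affine transform of a Hawkes process, see \citet{HO}, \citet{ER} and \citet{GKR}. In the controlled case it should be compared with the closed form of \citet{WSZD}.

\begin{proposition}\label{P:volterra}
Let $c(t,\lambda)=c_1(t)\lambda$ and $q(t,\lambda,u)=d(t,u)\lambda$. Then $I$ is the maximal interval on which the equation
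\begin{equation}\label{volterra}
B(t)=H\big(t,1,\vt^{(1)}_t\big),\qquad\text{where }\ \vt^{(i)}_t(z)=\int_t^Th^{(i)}(s,t,z)B(s)\ud s,
\end{equation}
has a continuous solution. On $O_I$,
\begin{equation}\label{affine}
\ln\varphi(t,\xi)=\int_t^TB(s)\lambda(s,\xi)\ud s+\rho\int_t^T\!\!\int\big(e^{\vt^{(2)}_s(z)}-1\big)\Fb(\ud z)\ud s.
\end{equation}
Any Borel choice of minimizers in $H(t,1,\vt^{(1)}_t)$ is an optimal strategy. It is deterministic, and it depends neither on the initial state nor on the external shocks.
\end{proposition}

\begin{proof}
Suppose that $B$ and $B'$ have norm at most $M$ in $L^1(t,T)$. Since $h^{(1)}\le\kappa_1$, the corresponding right sides of \eqref{volterra} differ by at most $\mu(M+1)\int_t^T|B-B'|\ud s$. They are also continuous in $t$. Picard iteration gives a unique maximal continuous solution on a relatively open interval $I'\ni T$. If $I'=(t',T]$, then $\int_{t'}^T|B|\ud s=+\infty$, since otherwise the solution could be continued.

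Let $\psi$ be the exponential of the right side of \eqref{affine}. Then $\psi\in\cC(I')$ and $\vt_\psi=\vt^{(1)}_t$. As $H$ is linear in $\lambda$, differentiation shows that $\psi$ solves \eqref{HJB}. Hence $I'\subseteq I$, and \eqref{affine} holds on $I'$.

Suppose that $I'=(t',T]$ with $t'\in I$, and fix $\xi\in O_0$. Then $\ln\varphi(\cdot,\xi)$ is bounded on $[t',T]$. Also $B\ge-1-\bar\eta\max c_1$, the function $\lambda(\cdot,\xi)$ lies between two positive constants, and the last term of \eqref{affine} is at least $-\rho T$. These facts force $\int_{t'}^T|B|\ud s<+\infty$, a contradiction. So $I'=I$, and optimality follows from Theorem \ref{T:bsde}.
\end{proof}

\section{Monotonicity of the value function and comparison with the Cox model}\label{sec:comp}

\noindent We keep the premiums $c(t,\lambda)$ and $q(t,\lambda,u)$. We call $\varphi(t,\cdot)$ increasing if $\xi\preceq_t\xi'$ implies $\varphi(t,\xi)\le\varphi(t,\xi')$, and we define decreasing likewise. In the exponential model this is monotonicity in $\lambda$, in the weak sense.

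\begin{proposition}\label{P:mono}
Let $t_1\in I$.
\begin{itemize}
\item[(a)] If $H(t,\cdot,\vt)$ is nondecreasing for all $t\ge t_1$ and $\vt\ge0$, then $\varphi(t,\cdot)$ is increasing for $t\ge t_1$.
\item[(b)] If $H(t,\cdot,\vt)$ is nonincreasing for all $t\ge t_1$ and $\vt\le0$, then $\varphi(t,\cdot)$ is decreasing for $t\ge t_1$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Choose $K$ with $\varphi\le e^{K\br\xi}$ on $O_{[t_1,T]}$. Suppose that $\varphi(b,\cdot)$ is increasing for some $b>t_1$, as it is for $b=T$, and put $a=\max\{t_1,b-\eps(K)\}$. Let $\psi>0$ be the solution of $\partial_t\psi+\cH^+\psi=0$ on $[a,b]$ with $\psi(b,\cdot)=\varphi(b,\cdot)$, given by Lemma \ref{L:local}(b).

Fix $s\in[a,b)$ and $\zeta\in E$ with $e_v(\zeta)\ge0$ for all $v\ge s$. For $t\in[s,b]$ put $\psi^\zeta(t,\xi)=\psi(t,\xi+\zeta)$. The expressions $\cH^+\psi(t,\xi+\zeta)$ and $\cH^+\psi^\zeta(t,\xi)$ differ only in the argument $\lambda$ of $H$, and their common argument $\vt$ is nonnegative. By hypothesis, $\partial_t\psi^\zeta+\cH^+\psi^\zeta\le0$. Since $\psi^\zeta\ge\psi$ at time $b$, Lemma \ref{L:local}(a) gives $\psi^\zeta\ge\psi$.

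Thus $\psi(s,\cdot)$ is increasing for each $s\in[a,b]$. It follows that $\vt_\psi\ge0$, so $\cH^+\psi=\cH\psi$, and $\psi=\varphi$ by uniqueness. Finitely many steps reach $t_1$.

(b) Use $\cH^-$ and reverse the inequalities.
\end{proof}

\noindent Part (a) applies whenever $q-c$ is nondecreasing in $\lambda$, in particular to premiums that do not react to the intensity.

We say that the contracts are {\em ordered} if $U=[u_M,u_N]\subseteq\overline\R$ and $\Phi$ is nondecreasing in $u$. Proportional reinsurance, excess-of-loss reinsurance and limited excess-of-loss reinsurance with fixed coverage are ordered. In this case let $u^*(t,\xi)$ be the smallest minimizer of $\Psi^u\varphi(t,\xi)$. Let $u^{*,cox}(t,\lambda)$ be the smallest minimizer in \eqref{H} for $\vt=0$. By Theorem \ref{T:bsde}, it is optimal in the model with $\Ja=0$. The next lemma is the argument of \citet{Topkis}. It extends \citet[Propositions 7.1 and 7.2]{CC} and needs no convexity.

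\begin{lemma}\label{L:order}
Let the contracts be ordered and let $(t,\xi)\in O_I$. If $\varphi(t,\cdot)$ is increasing, then $u^*(t,\xi)\le u^{*,cox}(t,\lambda(t,\xi))$. If $\varphi(t,\cdot)$ is decreasing, the opposite inequality holds.
\end{lemma}

\begin{proof}
The function minimized in \eqref{H} for $\vt=\vt_\varphi$ is the one for $\vt=0$ plus $\lambda\int e^{\eta_t\Phi(z,u)}(e^{\vt_\varphi(z)}-1)\Fa(\ud z)$. If $\vt_\varphi\ge0$, this term is nondecreasing in $u$. Adding a nondecreasing function cannot raise the smallest minimizer. If $\vt_\varphi\le0$, exchange the roles of the two functions.
\end{proof}

\begin{theorem}\label{T:comp}
Let the model be self-exciting, with $c=c(\lambda)$ and $q=d(u)\lambda$. For $0<a\le\bar\eta$ put
\[
\pi(a)=\min_{u\in U}\Big\{d(u)+\frac1a\int\big(e^{a\Phi(z,u)}-1\big)\Fa(\ud z)\Big\}.
\]
\begin{itemize}
\item[i)] The function $\varphi(t,\cdot)$ is increasing for every $t\in I$ if and only if $\lambda\mapsto\pi(\eta)\lambda-c(\lambda)$ is nondecreasing. In that case, for ordered contracts, $u^*\le u^{*,cox}$ on $O_I$.
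\item[ii)] Let $t_1\in I$. If $\lambda\mapsto\pi(\eta_{t_1})\lambda-c(\lambda)$ is nonincreasing, then $\varphi(t,\cdot)$ is decreasing for $t\ge t_1$. In that case, for ordered contracts, $u^*\ge u^{*,cox}$ on $O_{[t_1,T]}$.
\end{itemize}
\end{theorem}

\begin{proof}
We have
\[
H(t,\lambda,\vt)=\eta_t\big(\pi(\eta_t)\lambda-c(\lambda)\big)+\lambda\big(H(t,1,\vt)-H(t,1,0)\big).
\]
The last bracket is nonnegative if $\vt\ge0$ and nonpositive if $\vt\le0$. The function $\pi$ is nondecreasing, because $(e^{ay}-1)/a$ is nondecreasing in $a$. Since $\eta\le\eta_t\le\eta_{t_1}$ for $t\ge t_1$, Proposition \ref{P:mono} and Lemma \ref{L:order} give ii) and the sufficiency in i).

For the necessity, let $0<\lambda<\lambda'$. In a self-exciting model $e_T\neq0$, so there are $\xi,\xi'$ with $\lambda(T,\xi)=\lambda$ and $\lambda(T,\xi')=\lambda'$. For $t$ close to $T$ we have $\xi\in O_t$ and $\xi\preceq_t\xi'$. By \eqref{HJB},
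\[
\varphi(t,\xi)=1+\eta\big(\pi(\eta)\lambda-c(\lambda)\big)(T-t)+o(T-t),
\]
and similarly for $\xi'$. Thus $\varphi(t,\xi)\le\varphi(t,\xi')$ for such $t$ implies $\pi(\eta)\lambda-c(\lambda)\le\pi(\eta)\lambda'-c(\lambda')$.
\end{proof}

The number $\pi(\eta_t)$ is the risk-adjusted cost of one unit of claim intensity after the best myopic reinsurance. If the insurance premium rises with the intensity at a higher rate, the business triggered by a claim is profitable and offsets part of the loss. Under the expected value principle, $c(\lambda)=(1+\theta_I)\bar z\lambda$ with $\bar z=\int z\Fa(\ud z)>0$. The monotonicity assumed by \citet{CC} then holds on $I$ exactly when
\[
(1+\theta_I)\bar z\le\pi(\eta).
\]
Now $\pi(a)\le a^{-1}\int(e^{az}-1)\Fa(\ud z)$, and this tends to $\bar z$ as $a\downarrow0$. For every $\theta_I>0$, case ii) therefore holds on all of $I$ once $\eta$ is small enough.

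\begin{example}
Both orderings can be strict while reinsurance is dearer than insurance. In the exponential model take $\Fa=\delta_1$, $\ell(1)>0$, $r=0$ and $\eta=\frac12$, with proportional reinsurance priced by $d(u)=1.3(1-u)$. Then $u^{*,cox}=2\ln1.3\approx0.525$ and $\pi(\eta)=1.9-2.6\ln1.3\approx1.218$. By Proposition \ref{P:volterra}, $u^*(t)$ is the point of $[0,1]$ nearest to $2\ln1.3-2\vt^{(1)}_t(1)$.

If $\theta_I=0.25$, Theorem \ref{T:comp} gives $\vt^{(1)}_t\le0$, and so $B(t)\le\eta(\pi(\eta)-1.25)<0$. Hence $\vt^{(1)}_t(1)<0$ and $u^*(t)>u^{*,cox}$ for all $t\in I$ with $t<T$. The insurer buys strictly less reinsurance than in the Cox model. If $\theta_I=0.2$, the same argument gives $u^*(t)<u^{*,cox}$.
\end{example}

\begin{thebibliography}{99}

\bibitem[Aliprantis and Border(2006)]{AB}
C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis}, third edition. Springer, 2006.

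\bibitem[Barrios et~al.(2014)]{BPSV}
B.~Barrios, I.~Peral, F.~Soria, and E.~Valdinoci. A Widder's type theorem for the heat equation with nonlocal diffusion. \emph{Archive for Rational Mechanics and Analysis}, 213:629--650, 2014.

\bibitem[Bensoussan and Chevalier-Roignant(2024)]{BCR}
A.~Bensoussan and B.~Chevalier-Roignant. Stochastic control for diffusions with self-exciting jumps: an overview. \emph{Mathematical Control and Related Fields}, 14, 2024.

\bibitem[Bernis et~al.(2025)]{BDS}
G.~Bernis, C.~Di~Girolami, and S.~Scotti. The design of optimal re-insurance contracts when losses are clustered. arXiv:2508.02624, 2025.

\bibitem[Bielecki et~al.(2026)]{BMY}
T.~R. Bielecki, T.~Mastrolia, and H.~Yan. Continuous-time reinforcement learning for controlled Hawkes jump-diffusions. arXiv:2608.19151, 2026.

\bibitem[Brachetta et~al.(2024)]{BCCS}
M.~Brachetta, G.~Callegaro, C.~Ceci, and C.~Sgarra. Optimal reinsurance via BSDEs in a partially observable model with jump clusters. \emph{Finance and Stochastics}, 28:453--495, 2024.

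\bibitem[Cao et~al.(2020)]{CLL}
J.~Cao, D.~Landriault, and B.~Li. Optimal reinsurance-investment strategy for a dynamic contagion claim model. \emph{Insurance: Mathematics and Economics}, 93:206--215, 2020.

\bibitem[Ceci and Cretarola(2024)]{CC}
C.~Ceci and A.~Cretarola. Optimal reinsurance in a dynamic contagion model: comparing self-exciting and externally-exciting risks. arXiv:2404.11482, 2024.

\bibitem[Dassios and Zhao(2011)]{DZ}
A.~Dassios and H.~Zhao. A dynamic contagion process. \emph{Advances in Applied Probability}, 43:814--846, 2011.

\bibitem[El~Euch and Rosenbaum(2019)]{ER}
O.~El~Euch and M.~Rosenbaum. The characteristic function of rough Heston models. \emph{Mathematical Finance}, 29:3--38, 2019.

\bibitem[Gatheral and Keller-Ressel(2019)]{GKR}
J.~Gatheral and M.~Keller-Ressel. Affine forward variance models. \emph{Finance and Stochastics}, 23:501--533, 2019.

\bibitem[Guo et~al.(2018)]{GLZ}
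X.~Guo, Q.~Liu, and Y.~Zhang. Finite horizon risk-sensitive continuous-time Markov decision processes with unbounded transition and cost rates. arXiv:1803.09580, 2018.

\bibitem[Guo and Zhang(2017)]{GZ}
X.~Guo and Y.~Zhang. On risk-sensitive piecewise deterministic Markov decision processes. arXiv:1706.02570, 2017.

\bibitem[Hawkes(1971)]{Hawkes}
A.~G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika}, 58:83--90, 1971.

\bibitem[Hawkes and Oakes(1974)]{HO}
A.~G. Hawkes and D.~Oakes. A cluster process representation of a self-exciting process. \emph{Journal of Applied Probability}, 11:493--503, 1974.

\bibitem[Irgens and Paulsen(2004)]{IP}
C.~Irgens and J.~Paulsen. Optimal control of risk exposure, reinsurance and investments for insurance portfolios. \emph{Insurance: Mathematics and Economics}, 35:21--51, 2004.

\bibitem[Jacod(1975)]{Jacod}
J.~Jacod. Multivariate point processes: predictable projection, Radon-Nikodym derivatives, representation of martingales. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 31:235--253, 1975.

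\bibitem[Khabou and Talbi(2025)]{KT}
M.~Khabou and M.~Talbi. Markov approximation for controlled Hawkes jump-diffusions with general kernels. arXiv:2507.11294, 2025.

\bibitem[Li et~al.(2026)]{LWX}
J.~Li, C.~Wang, and F.~Xi. Dynamic programming and near-optimal feedback control for Hawkes jump-diffusions. arXiv:2612.34616, 2026.

\bibitem[Milgrom and Segal(2002)]{MS}
P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice sets. \emph{Econometrica}, 70:583--601, 2002.

\bibitem[Nirenberg(1972)]{Nirenberg}
L.~Nirenberg. An abstract form of the nonlinear Cauchy-Kowalewski theorem. \emph{Journal of Differential Geometry}, 6:561--576, 1972.

\bibitem[Topkis(1978)]{Topkis}
D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26:305--321, 1978.

\bibitem[Widder(1944)]{Widder}
D.~V. Widder. Positive temperatures on an infinite rod. \emph{Transactions of the American Mathematical Society}, 55:85--95, 1944.

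\bibitem[Wu et~al.(2024)]{WSZD}
F.~Wu, Y.~Shen, X.~Zhang, and K.~Ding. Optimal claim-dependent proportional reinsurance under a self-exciting claim model. \emph{Journal of Optimization Theory and Applications}, 2024.

\end{thebibliography}

\appendix

\section{Proofs of the regularity and uniqueness theorems}\label{app}

\noindent For $(t,\xi)\in O_I$, let $u^{t,\xi}_s=u^*(s,\Xi_{s^-})$, where $\Xi$ starts from $(t,\xi)$. Define a probability measure by
\[
\frac{\ud\Pp^*_{t,\xi}}{\ud\Q}=\frac{e^{\Gamma(t,\xi,u^{t,\xi})}}{\varphi(t,\xi)}.
\]
Theorem \ref{T:reg} rests on the following estimate, which holds arbitrarily close to $t^*$.

\begin{lemma}\label{L:tilt}
For every $a_0\in I$ there is $\delta\in(0,1]$ such that $\bE^*_{t,\xi}[e^{\delta S_T}]\le e^{\br\xi}$ for all $(t,\xi)\in O_{[a_0,T]}$.
\end{lemma}

\begin{proof}
By Proposition \ref{P:max} and Theorem \ref{T:bsde}, $|\ln\varphi|\le K_0\br\xi$ on $O_{[a_0,T]}$ for some $K_0$. Write $G$ for $G^u$ with $u=u^{t,\xi}$. The density process of $\Pp^*_{t,\xi}$ with respect to $\Pp_{t,\xi}$ is $G_s\varphi(s,\Xi_s)/\varphi(t,\xi)$. Put $\eps_0=\eps(K_0+LT+1)$ and $K_1=2K_0+LT+2$. For $t\le a\le b\le T$ with $b-a\le\eps_0$, Bayes' formula and Lemma \ref{L:mom} give
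\[
\bE^*_{t,\xi}[e^{S_b}|\F_a]\le e^{K_0S_a}\,\bE_{t,\xi}\big[e^{\bar\eta(C_b-C_a)+(K_0+LT+1)S_b}\big|\F_a\big]\le e^{K_1S_a}.
\]
By Jensen's inequality, $\bE^*_{t,\xi}[e^{\sigma S_b}|\F_a]\le e^{\sigma K_1S_a}$ for every $\sigma\in(0,1]$. Divide $[t,T]$ into $n=\lceil T/\eps_0\rceil$ equal intervals and take $\delta=K_1^{-n}$. Applying the last inequality $n$ times gives $\bE^*_{t,\xi}[e^{\delta S_T}]\le e^{S_t}=e^{\br\xi}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:reg}]
{\em Step 1: the Lipschitz bound.} Let $a_0$ and $\delta$ be as in Lemma \ref{L:tilt}, and let $t\ge a_0$. Suppose that $\ul(t,\xi)$ and $\ul(t,\zeta)$ are at least $l>0$. By \eqref{Gamma}, for every strategy $u$,
\begin{equation}\label{dGamma}
|\Gamma(t,\zeta,u)-\Gamma(t,\xi,u)|\le\|\zeta-\xi\|\,(LT+N_T/l).
\end{equation}
Let
\[
\Upsilon(t,\xi,\zeta)=\bE^\Q\big[e^{\Gamma(t,\zeta,u^{t,\xi})}\big]
\]
be the cost from $\zeta$ of the strategy that is optimal from $\xi$. Then $\Upsilon(t,\xi,\zeta)\ge\varphi(t,\zeta)$, with equality if $\zeta=\xi$. For $\|\zeta-\xi\|\le\delta l$, we use \eqref{dGamma}, Jensen's inequality and Lemma \ref{L:tilt} to get
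\[
\frac{\varphi(t,\zeta)}{\varphi(t,\xi)}\le\bE^*_{t,\xi}\big[e^{\|\zeta-\xi\|(LT+N_T/l)}\big]\le\exp\Big\{\|\zeta-\xi\|\Big(LT+\frac{\br\xi}{\delta l}\Big)\Big\}.
\]
Exchanging $\xi$ and $\zeta$ gives the local Lipschitz property and \eqref{grad}.

\smallskip
\noindent{\em Step 2: the derivative of $\Upsilon$.} Let Assumption \ref{ass:smooth} hold. The function $\Psi^u\varphi(t,\xi)$ is jointly continuous and $U$ is compact, so the unique minimizer $u^*$ is continuous.

Fix $(t_0,\xi_0)\in O_I$, and choose $a_0\in I$ such that $[a_0,T]$ is a neighbourhood of $t_0$ in $[0,T]$. Put $l=\ul(t_0,\xi_0)/2$. We restrict $t$ to an interval around $t_0$ in $[a_0,T]$, and $\xi,\zeta$ to a ball around $\xi_0$ of diameter at most $\delta l/2$. We take both so small that $\ul\ge l$ on their product. Along each path, $\zeta\mapsto\Gamma(t,\zeta,u)$ is continuously differentiable, with
\[
D\Gamma(t,\zeta,u)=\int_t^T\big(D_\xi p(s,\Xi_s,u_s)-e_s\big)\ud s+\int_t^T\frac{e_s}{\lambda_{s^-}}\,\ud N_s,
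\]
where $\Xi$ starts from $(t,\zeta)$. Integrals and expectations in $E^*$ are taken in the weak$^*$ sense. The norms of the integrands are measurable because $E$ is separable. Put
\[
\Lambda(t,\xi,\zeta)=e^{\Gamma(t,\zeta,u^{t,\xi})}D\Gamma(t,\zeta,u^{t,\xi}).
\]
By \eqref{dGamma} there is a constant $K$ such that
\begin{equation}\label{dom}
\|\Lambda(t,\xi,\zeta)\|\le K(1+N_T)e^{\delta N_T/2}\,e^{\Gamma(t,\xi,u^{t,\xi})}.
\end{equation}
The right side is $\Q$-integrable by Lemma \ref{L:tilt}. So $\Upsilon'=\bE^\Q[\Lambda]$ is well defined, and Fubini's theorem gives
\begin{equation}\label{segment}
\Upsilon(t,\xi,\zeta)-\Upsilon(t,\xi,\xi_0)=\int_0^1\Upsilon'\big(t,\xi,\xi_0+\sigma(\zeta-\xi_0)\big)(\zeta-\xi_0)\,\ud\sigma.
\end{equation}

We claim that $\Upsilon'$ is norm continuous at $(t_0,\xi_0,\xi_0)$. Let $(t_n,\xi_n,\zeta_n)$ tend to this point. Almost surely there is no event at $t_0$, so for large $n$ the intervals $(t_n,T]$ and $(t_0,T]$ contain the same events. By continuity of $u^*$, we have $u_s^{t_n,\xi_n}\to u_s^{t_0,\xi_0}$ for every $s>t_0$. Assumption \ref{ass:smooth} i) and dominated convergence in $s$ give $\Lambda(t_n,\xi_n,\zeta_n)\to\Lambda(t_0,\xi_0,\xi_0)$ in norm, $\Q$-a.s.

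In the same way, the variables $e^{\Gamma(t_n,\xi_n,u^{t_n,\xi_n})}$ converge a.s. to $e^{\Gamma(t_0,\xi_0,u^{t_0,\xi_0})}$. Their means $\varphi(t_n,\xi_n)$ converge to the mean $\varphi(t_0,\xi_0)$ of the limit. By Scheff\'e's lemma they are uniformly integrable. For each $k$, the right sides of \eqref{dom} restricted to $\{N_T\le k\}$ are then uniformly integrable as well. By Lemma \ref{L:tilt}, their integrals over $\{N_T>k\}$ are at most
\[
K\varphi(t_n,\xi_n)e^{\br{\xi_n}}\sup_{j>k}(1+j)e^{-\delta j/2},
\]
which tends to zero as $k\to\infty$, uniformly in $n$. Vitali's theorem proves the claim.

\smallskip
\noindent{\em Step 3: conclusion.} We use the usual envelope argument, see e.g. \citet{MS}. From the properties of $\Upsilon$ in Step 1,
\[
\Upsilon(t_0,\zeta,\zeta)-\Upsilon(t_0,\zeta,\xi_0)\le\varphi(t_0,\zeta)-\varphi(t_0,\xi_0)\le\Upsilon(t_0,\xi_0,\zeta)-\Upsilon(t_0,\xi_0,\xi_0).
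\]
By \eqref{segment} and the claim, both bounds equal $\Upsilon'(t_0,\xi_0,\xi_0)(\zeta-\xi_0)+o(\|\zeta-\xi_0\|)$. Hence $D_\xi\varphi(t,\xi)=\Upsilon'(t,\xi,\xi)$ at every point of $O_I$, and this derivative is continuous by the claim. Since $\partial_t\varphi=-\cH\varphi$ is also continuous, $\varphi$ is of class $C^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:widder}]
Here $E=\R$, the jumps $J^{(i)}$ are nonnegative, and $[0,+\infty)\subset O_0$. Since $\psi\ge0$, the integrals in $\cH\psi$ are defined, possibly with value $+\infty$ for some $u$.

\smallskip
\noindent{\em Step 1: an a priori bound.} We show that for every $t_1\in(t_0,T)$ there is $K$ with
\begin{equation}\label{apriori}
\sup_{t\in[t_1,T]}\int_0^{+\infty}e^{-K\xi}\psi(t,\xi)\ud\xi<+\infty.
\end{equation}
Choose a Borel set $\cZ$ with $\Fa(\cZ)>0$ and constants such that $0<j_0\le\Ja(t,z)\le j_1$ for all $t$ and all $z\in\cZ$. For $\xi\ge1$ we have $\br\xi\le2\xi$ and $\lambda(t,\xi)\ge e^{-\alpha T}\xi$. Dropping nonnegative terms in the equation gives
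\[
-\partial_t\psi(t,\xi)\ge-2L\xi\psi(t,\xi)+e^{-\alpha T}\xi\int_\cZ\psi(t,\xi+\Ja(t,z))\Fa(\ud z).
\]
Hence $\chi(t,\xi)=e^{-2L\xi t}\psi(t,\xi)$ satisfies
\begin{equation}\label{super}
-\partial_t\chi(t,\xi)\ge e^{-\alpha T}\xi\int_\cZ\chi(t,\xi+\Ja(t,z))\Fa(\ud z)\ge0.
\end{equation}
Fix $a\in(t_0,t_1)$, and put $x_0=1+j_1$ and $\gamma=\min\{1/T,\ e^{-\alpha T}j_0\Fa(\cZ)/2\}$. We test \eqref{super} against
\[
w(t,\xi)=\big(\gamma(t-a)\big)^{\xi/j_0}\in[0,1],\qquad t\in[a,T],\ \xi\ge x_0.
\]
This function is continuously differentiable and nondecreasing in $t$, and it vanishes at $t=a$. Let $z\in\cZ$ and $y=\xi+\Ja(t,z)$. Then $y\le2\xi$ and $y-j_0\ge\xi$, so
\[
\partial_tw(t,y)=\frac{\gamma y}{j_0}\big(\gamma(t-a)\big)^{(y-j_0)/j_0}\le e^{-\alpha T}\Fa(\cZ)\,\xi\,w(t,\xi).
\]
Multiply \eqref{super} by $w$, integrate over $\xi\in[x_0,R]$ with $R>x_0+j_1$, and change variables to $y$. The range of $y$ contains $[x_0+j_1,R]$, and therefore
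\[
\int_{x_0}^Rw\,(-\partial_t\chi)\,\ud\xi\ge\int_{x_0+j_1}^R\chi\,\partial_tw\,\ud y.
\]
Now integrate the identity $\partial_t(w\chi)=\chi\,\partial_tw+w\,\partial_t\chi$ over $[a,t]\times[x_0,R]$, with $t<T$. The first term is bounded and the second has constant sign, so Fubini's theorem applies. We obtain
\[
\int_{x_0}^Rw(t,\xi)\chi(t,\xi)\ud\xi\le\int_a^t\int_{x_0}^{x_0+j_1}\chi\,\partial_sw\,\ud\xi\,\ud s\le j_1\max_{[a,T]\times[x_0,x_0+j_1]}\chi.
\]
The bound does not depend on $R$ or $t$. For $t\ge t_1$ we have $w\chi\ge(\gamma(t_1-a))^{\xi/j_0}e^{-2LT\xi}\psi$. Since $\psi$ is bounded on $[t_1,T]\times[0,x_0]$ and $\psi(T,\cdot)=1$, this proves \eqref{apriori}.

\smallskip
\noindent{\em Step 2: $\psi=\varphi$ at times in $I\cap(t_0,T]$.} Fix $t_1\in I\cap(t_0,T)$ and $\xi_1\in O_{t_1}$, and consider $D=|\psi-\varphi|$ on $[t_1,T]\times[\xi_1,+\infty)$. The jumps map the half-line $[\xi_1,+\infty)$ into itself. By \eqref{apriori}, the continuity of $\psi$, and $\varphi\in\cC(I)$, there is $K$ with
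\[
\int_{t_1}^T\int_{\xi_1}^{+\infty}\br\xi e^{-K\br\xi}D(t,\xi)\,\ud\xi\,\ud t<+\infty.
\]
Suppose that $D(b,\cdot)=0$ for some $b>t_1$, as is the case for $b=T$. Put $\eps=\eps(K+1)$, $a=\max\{t_1,b-\eps\}$ and $K_t=K+(b-t)/\eps$, so that $K_t\in[K,K+1]$ on $[a,b]$. Define
\[
[D]=\int_a^b\int_{\xi_1}^{+\infty}\br\xi e^{-K_t\br\xi}D(t,\xi)\,\ud\xi\,\ud t<+\infty.
\]
Inequality \eqref{lip} holds for $\psi$ and $\varphi$, because all the integrals in it are finite wherever $\cA D$ is finite. Thus $D(t,\xi)\le\int_t^b\cA D(s,\xi)\ud s$; for $b=T$ we use the continuity of $D$ at $T$. Moreover, $\int_a^s\br\xi e^{-K_t\br\xi}\ud t\le\eps e^{-K_s\br\xi}$. By Tonelli's theorem,
\[
[D]\le\eps\int_a^b\int_{\xi_1}^{+\infty}e^{-K_s\br\xi}\cA D(s,\xi)\,\ud\xi\,\ud s.
\]
If $y=\xi+J^{(i)}(s,z)$, then $\br\xi\le\kappa_i(z)\br y$ and $\br y\le\br\xi+\kappa_i(z)$. Consequently,
\[
\br\xi e^{-K_s\br\xi}\le e^{(K+2)\kappa_i(z)}\br ye^{-K_s\br y}.
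\]
Changing variables to $y$ in the shifted terms of $\cA D$, we get
\[
[D]\le2\eps L\mu(K+2)[D]=\tfrac12[D].
\]
Hence $D=0$ almost everywhere on $[a,b]\times[\xi_1,+\infty)$, and everywhere by continuity. Finitely many steps give $D(t_1,\xi_1)=0$.

\smallskip
\noindent{\em Step 3: $(t_0,T]\subseteq I$.} Suppose that $t^*>t_0$. By Step 2, $\psi=\varphi$ on $O_I$. Let $K$ be given by \eqref{apriori} for $t_1=t^*$. For $(t,\xi)\in O_I$ and $y\in[|\xi|,|\xi|+1]$, inequality \eqref{oneside} gives $\varphi(t,\xi)\le e^{2LT\br\xi}\varphi(t,y)$. Integrating over these $y$, we find
\[
\varphi(t,\xi)\le e^{(2LT+K)\br\xi}\int_0^{+\infty}e^{-Ky}\psi(t,y)\ud y.
\]
By \eqref{apriori} the last integral is bounded for $t\in I$. This contradicts \eqref{blow}.
\end{proof}

\end{document}
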